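# Sharp consistency thresholds for truncated least–squares regression: the finite–dimensional case

Claude

*Autonomous unpublished manuscript*

**Abstract**

Barrera and Gobet proved that least–squares regression over increasing families of VC dimension $V_n$, truncated at levels $B_n\uparrow\infty$, is strongly consistent for i.i.d. data with a square–integrable response, provided that the families approximate the regression function and $V_nB_n^2\log n/n\to0$. We determine how far this growth condition can be relaxed.

In the same setting, consider all families spanning vector spaces of dimension at most $d_n$, with $(d_n)$ nondecreasing. We compute exactly the largest possible almost sure upper limit of the squared $L^2$ error. If $d_nB_n^2/n$ and $B_n^2\log\log n/n$ have finite limits $a$ and $b$, it is the root $r\ge a$ of $r-a-a\log(r/a)=b$. In general, all these schemes are strongly consistent if and only if $d_nB_n^2/n\to0$ and $\sum_n n^{-1}\exp(-\varepsilon n/B_n^2)<\infty$ for every $\varepsilon>0$. For arbitrary VC families the corresponding condition is $V_nB_n^2\log B_n/n\to0$.

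The lower bounds come from explicit examples. The matching finite–dimensional upper bound rests on a deviation inequality for independent samples which contains no logarithm of the sample size and assumes nothing about the laws of the covariates.

KEYWORDS: empirical regression, distribution–free estimates, strong consistency, lower bounds, law of the iterated logarithm

MSC2020: 62G08, 62G20, 60F15, 60E15

## 1 Introduction

We first state the question and describe the example behind its answer. We then review earlier work and fix the notation.

### 1.1 Description of the problem

Let $(X_k,Y_k)_{k\ge1}$ be independent copies of $(X,Y)\in\mathcal X\times\mathbb R$, where $\mathcal X$ is a Borel subset of a Euclidean space and $\mathbb EY^2<\infty$. Put $\Phi(x)=\mathbb E[Y\mid X=x]$ and $T_By=\max(-B,\min(B,y))$. Given families $\mathcal F_1\subset\mathcal F_2\subset\cdots$ of Borel functions and positive nondecreasing levels $B_n\to\infty$, let

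$$\widehat\Phi_n\in\arg\min_{f\in\mathcal F_n}\sum_{k=1}^n|f(X_k)-T_{B_n}Y_k|^2.\tag{1.1}$$

Minimizers are always assumed to exist and to be chosen measurably. With $\|\cdot\|$ the norm of $L^2(\mathbb P_X)$, the error of the scheme and the limiting approximation error are

$$\mathcal E_n:=\|T_{B_n}\widehat\Phi_n-\Phi\|^2,\qquad \alpha:=\lim_n\inf_{f\in\mathcal F_n}\|f-\Phi\|^2 .$$

Let $V_{\mathcal F_n}$ be the VC dimension of the subgraphs of $\mathcal F_n$. Theorem 3.14 of Barrera and Gobet [BG19], applied with the sample sizes $1,2,3,\dots$, gives $\limsup_n\mathcal E_n\le\alpha$ almost surely under the condition

$$\frac{V_{\mathcal F_n}B_n^2\log n}{n}\to0.\tag{1.2}$$

As in that theorem, the elements of $\mathcal F_n$ need not be square integrable. We ask two questions.

- Which growth condition is necessary and sufficient for this conclusion to hold for all families of a given complexity?
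- When it fails, how large can $\limsup_n\mathcal E_n$ be?

We answer both when complexity is measured by linear dimension, and the first one when it is measured by VC dimension.

### 1.2 An example motivating the iterated logarithm

The following description is informal; the proofs are in Sections 2.3 and 3.5. Let $X$ be uniform on $[0,1]$, let $Y$ be an independent bounded noise, and regress on the single function $e^{1/x}$. The fitted coefficient is governed by the smallest design point $U_n$. To the left of that point the fit grows so quickly that it reaches the truncation level almost at once. Thus $\mathcal E_n\approx B_n^2U_n$.

The mean of $U_n$ is about $1/n$, but $\limsup_n nU_n/\log\log n=1$ almost surely [RS72]. With $B_n^2=n/\log\log n$ we therefore expect convergence in mean, while the error returns near $1$ infinitely often. With $d$ such functions on disjoint intervals, $nU_n$ is replaced by an approximately Gamma variable of shape $d$.

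Our main result says that, asymptotically, nothing worse can happen in dimension $d$.

### 1.3 Background results in the literature

Distribution–free consistency of least squares is classically proved through uniform laws of large numbers [LZ95], [GKKW02, Chapter 10]. The resulting conditions involve $B_n^4$ and a logarithm. Relative deviation inequalities lead to $B_n^2$ and to (1.2). The logarithm comes from covering numbers or shatter coefficients, which are also the tools of the later bounds in [Bar22] and [Por26]. For general VC families a logarithm in the risk is unavoidable [RST17, Theorem 6].

More is known for a vector space of dimension $d$. Logarithm–free bounds are available under assumptions on the covariates, such as a bounded inverse Christoffel function [CDL13], moment equivalence [AC11, Oli16] or a small–ball condition [Mou22].

The closest result without such assumptions is due to Mourtada, Vaškevičius and Zhivotovskiy [MVZ21]. For i.i.d. data with $\mathbb E[Y^2\mid X]\le B^2$, they bound the expected excess risk of truncated least squares by $8B^2d/(n+1)$. This already shows that $d_nB_n^2/n\to0$ suffices for consistency *in mean* over vector spaces. Their leave–one–out argument gives no exponential tail, and they show that the excess risk can be of constant order with constant probability. Their high–probability bound concerns another estimator and contains $d\log(n/d)$. We know of no earlier necessary and sufficient condition for the almost sure problem above.

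Several ingredients of our proofs have a history. Gaussian perturbation of a linear predictor is the PAC–Bayesian device of [AC11, Oli16]. Priors built from part of the sample appear in [APS06], and averaging Gram determinants by the Cauchy–Binet formula underlies volume sampling [DW18]. Our Gamma bound resembles the Beta bound of Campi and Garatti [CG08] for random convex programs. Equations such as (3.5) below occur in Kiefer's laws of the iterated logarithm for extreme sample quantiles [Kie72].

**Our contribution.**

1. *Exact worst–case error.* For all nondecreasing $(d_n)$ and $B_n\uparrow\infty$, Theorem 3.3 gives the largest possible values of $\limsup_n\mathcal E_n$ and $\limsup_n\mathbb E\mathcal E_n$ over i.i.d. schemes with $\alpha=0$ and $\dim\operatorname{span}\mathcal F_n\le d_n$. Both are attained by an example with bounded response.

2. *Exact thresholds.* For these families, Corollary 3.4 replaces the product $d_n\log n$ in (1.2) by the sum $d_n+\log\log n$, and gives the necessary and sufficient series test. For general VC families, $\log n$ can be replaced by $\log B_n$ and no further (Theorem 3.6).

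3. *A deviation inequality without $\log n$.* Theorem 2.1 holds for independent, not necessarily identically distributed data with sub–Gaussian noise. Its constant is optimal in the noiseless i.i.d. case. For bounded responses and any subset of a $d$–dimensional space, it yields a version of [BG19, Theorem 3.1] with $d$ in place of $V_{\mathcal F}\log n$ and an exponential tail (Theorem 3.1).

### 1.4 Notation and organisation of the paper

i) For independent pairs $(X_k,Y_k)$, $\Phi_k$ is a regression function of $Y_k$ given $X_k$, and $f-\mathbf\Phi$ is the sequence $(f-\Phi_k)_k$. For a sequence of functions $\mathbf h=(h_k)_k$ we put $\mu_n\mathbf h=\frac1n\sum_{k\le n}\int h_k\,d\mathbb P_{X_k}$. We also write

$$R_n(f):=\frac1n\sum_{k=1}^n\big(|f(X_k)-Y_k|^2-|\Phi_k(X_k)-Y_k|^2\big).$$

ii) For $v\in\mathbb R^n$, $\|v\|_n^2=\frac1n\sum_kv_k^2$. A function $f$ is identified here with $(f(X_k))_{k\le n}$.

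iii) For $z\ge0$ let

$$\psi(z):=1-\max_{0\le u\le1}\sqrt u\,e^{-uz}=\begin{cases}1-e^{-z},&z\le1/2,\\ 1-(2ez)^{-1/2},&z\ge1/2.\end{cases}$$

This function is increasing and concave, with $\psi(z)\sim z$ at $0$ and $\psi(\infty)=1$. Hence

$$\psi(cy^2/B^2)\ge\psi(c)\,|T_By|^2/B^2\qquad(c,B>0,\ y\in\mathbb R).\tag{1.3}$$

iv) Put $H(d,z):=z-d-d\log(z/d)$ for $z>d$ and $H(d,z):=0$ for $z\le d$, with $H(0,z)=z$. The function $H$ is homogeneous of degree one, nonincreasing in $d$ and nondecreasing in $z$.

v) For an integer $d\ge1$, $Q(d,z):=e^{-z}\sum_{l<d}z^l/l!$ is the tail of the Gamma law of shape $d$. We have

$$\frac{e^{-H(d,z)}}{ez}\le Q(d,z)\le e^{-H(d,z)}\quad(z\ge d),\qquad Q(d,z-y)\le e^yQ(d,z)\quad(0\le y\le z).\tag{1.4}$$

For the first inequality, keep the last term of the sum and use $d!\le e\sqrt d\,(d/e)^d$. The second is Chernoff's bound, and the third follows from the definition.

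**Organisation of the paper.** Section 2 proves the deviation inequality and constructs its extremal families. Section 3 treats regression and consistency.

## 2 A uniform deviation inequality in finite dimension

This section contains the probabilistic tool behind our finite–dimensional upper bounds, together with the examples showing that it is sharp.

### 2.1 Nonasymptotic deviations (Theorem 2.1)

**Theorem 2.1.** *Let $(X_k,Y_k)_{k\le n}$ be independent. Assume that, for some $\sigma\ge0$,*

$$\mathbb E\big[e^{u(Y_k-\Phi_k(X_k))}\mid X_k\big]\le e^{\sigma^2u^2/2}\qquad(u\in\mathbb R,\ k\le n).$$

*Let $E$ be a vector space of Borel functions of dimension at most $d$. Let $\theta\in(0,1)$, and let $s>0$ be such that $s':=s(1-2s\sigma^2)>0$. Then*

$$\mathbb E\exp\sup_{f\in E}\Big\{\theta n\,\mu_n\psi\big(s'|f-\mathbf\Phi|^2\big)-snR_n(f)\Big\}\le\Big(\frac{e^\theta}{1-\theta}\Big)^d\Big(\frac s{s'}\Big)^{d/2}.\tag{2.1}$$

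*If the data are i.i.d. and $n>d$, then*

$$\mathbb E\exp\sup_{f\in E}\Big\{\theta(n-d)\,\mu_n\psi\big(s'|f-\mathbf\Phi|^2\big)-snR_n(f)\Big\}\le\frac1{(1-\theta)^d}\Big(\frac s{s'}\Big)^{d/2}.\tag{2.2}$$

*For $\sigma=0$ and every $d$, there are a law and a space $E$ for which the left–hand side of (2.2) tends to $(1-\theta)^{-d}$ as $n\to\infty$.*

We will use the following consequence, in which the population norm is truncated and the empirical norm is not.

**Corollary 2.2.** *In the i.i.d. setting of Section 1.1, let $\dim E\le d<n$, $B,c>0$ and $z>d$. With probability at least $1-e^{-H(d,z)}$, every $f\in E$ satisfies*

$$\psi(c)(n-d)\,\|T_B(f-\Phi)\|^2\le\frac{cz}{z-d}\,n\|f-\Phi\|_n^2+B^2z.\tag{2.3}$$

*Moreover, for every data–dependent $\hat f\in E$ and every $\theta\in(0,1)$,*

$$\psi(c)(n-d)\,\mathbb E\|T_B(\hat f-\Phi)\|^2\le\frac{cn}\theta\,\mathbb E\|\hat f-\Phi\|_n^2+\frac{B^2d}{1-\theta}.\tag{2.4}$$

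*Proof.* Apply (2.2) to the noiseless data $(X_k,\Phi(X_k))$ with $s=s'=c/B^2$, and use (1.3). For (2.3), take $\theta=1-d/z$. By Markov's inequality the supremum exceeds $\theta z$ with probability at most $(1-\theta)^{-d}e^{-\theta z}=e^{-H(d,z)}$. For (2.4), use Jensen's inequality and $-\log(1-\theta)\le\theta/(1-\theta)$. □

### 2.2 Proof of Inequalities (2.1) and (2.2)

Write the elements of $E$ as $f_w=\langle w,\varphi\rangle$, $w\in\mathbb R^d$, for a Borel map $\varphi:\mathcal X\to\mathbb R^d$. Fix $\eta>0$. For $I\subset\{1,\dots,n\}$ put

$$S_I:=\eta\,\mathrm{Id}+\sum_{k\in I}\varphi(X_k)\varphi(X_k)^\top,\qquad S:=S_{\{1,\dots,n\}},$$

$$q(w):=\eta|w|^2+nR_n(f_w),\qquad m_k(w):=1-\mathbb E\,e^{-s'|f_w-\Phi_k|^2(X_k)}\in[0,1].$$

The function $q$ is a polynomial of degree two with quadratic part $w^\top Sw$. The $m_k$ are deterministic.

▷ *Normalizing Lebesgue measure with a subsample.* We claim that, for every fixed $I$,

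$$\mathbb E\Big[(\det S_I)^{1/2}\int_{\mathbb R^d}\exp\Big(-sq(w)+\sum_{k\notin I}m_k(w)\Big)dw\Big]\le\Big(\frac\pi{s'}\Big)^{d/2}.\tag{2.5}$$

Let $D_k=(f_w-\Phi_k)(X_k)$ and $\xi_k=Y_k-\Phi_k(X_k)$, so that $nR_n(f_w)=\sum_k(D_k^2-2D_k\xi_k)$. The noise assumption and $s'\le s$ give

$$\mathbb E\big[e^{-sq(w)}\mid X_1,\dots,X_n\big]\le\exp\Big(-s'\eta|w|^2-s'\sum_kD_k^2\Big).$$

By Tonelli's theorem we may next integrate out the $X_k$ with $k\notin I$, on which $S_I$ does not depend. Each contributes a factor $(1-m_k(w))e^{m_k(w)}\le1$. What remains in the exponent is $-s'$ times $\eta|w|^2+\sum_{k\in I}D_k^2$, a nonnegative polynomial with quadratic part $w^\top S_Iw$. The integral in $w$ is therefore at most $(\pi/s')^{d/2}(\det S_I)^{-1/2}$. This proves (2.5).

▷ *Averaging over the subsample.* Let $I$ contain each index independently with probability $1-\theta$. By the Cauchy–Binet formula,

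$$\det S_I=\sum_{J\subset I,\ |J|\le d}c_J,$$

where the $c_J\ge0$ depend on the data but not on $I$. In particular $\det S_I\le\det S$, whence $(\det S_I)^{1/2}\ge(\det S)^{-1/2}\det S_I$. For fixed data and $w$, it follows that

$$\begin{aligned}\mathbb E_I\Big[(\det S_I)^{1/2}e^{\sum_{k\notin I}m_k}\Big]&\ge(\det S)^{-1/2}\sum_{|J|\le d}c_J(1-\theta)^{|J|}\prod_{k\notin J}\big(1-\theta+\theta e^{m_k}\big)\\&\ge(\det S)^{1/2}(1-\theta)^d\exp\Big(\theta\min_{|J|\le d}\sum_{k\notin J}m_k\Big).\end{aligned}$$

Put $M(w)=\frac1n\sum_km_k(w)$. The minimum above is at least $NM(w)-\gamma$, where $(N,\gamma)=(n,d)$ in general and $(N,\gamma)=(n-d,0)$ in the i.i.d. case. Averaging (2.5) over $I$ gives

$$\mathbb EW\le\frac{e^{\theta\gamma}}{(1-\theta)^d}\Big(\frac s{s'}\Big)^{d/2},\qquad W:=\Big(\frac s\pi\Big)^{d/2}(\det S)^{1/2}\int e^{-sq(w)+\theta NM(w)}dw.\tag{2.6}$$

▷ *Recovering the supremum.* Fix the data and $w_0\in\mathbb R^d$. Let $G$ be centered Gaussian with covariance $(2sS)^{-1}$. Since $q(w_0+G)=q(w_0)+\langle\nabla q(w_0),G\rangle+G^\top SG$, Jensen's inequality yields

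$$W=\mathbb E_G\,e^{-sq(w_0)-s\langle\nabla q(w_0),G\rangle+\theta NM(w_0+G)}\ge e^{-sq(w_0)+\theta N\,\mathbb E_GM(w_0+G)}.$$

For each $x$, the variable $f_G(x)$ is centered Gaussian with some variance $v\ge0$. With $u=(1+2s'v)^{-1}$, we have for every real $y$

$$\mathbb E_G\,e^{-s'(y+f_G(x))^2}=\sqrt u\,e^{-us'y^2}\le1-\psi(s'y^2).$$

This bound holds however large $v$ is, which is why no assumption on the covariates is needed. It gives $\mathbb E_GM(w_0+G)\ge\mu_n\psi(s'|f_{w_0}-\mathbf\Phi|^2)$. Therefore

$$W\ge\exp\sup_{w}\Big\{\theta N\mu_n\psi\big(s'|f_w-\mathbf\Phi|^2\big)-snR_n(f_w)-s\eta|w|^2\Big\}.$$

The supremum is measurable, by continuity in $w$. Insert this in (2.6) and let $\eta\downarrow0$. Monotone convergence gives (2.1) and (2.2). □

### 2.3 Extremal families and the end of the proof of Theorem 2.1

Let the $X_k$ be uniform on $[0,1]$. Given disjoint intervals $J_i=(\tau_i,\tau_i+p_i)\subset[0,1]$ and numbers $\epsilon_i\ge0$, define

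$$\varphi_i(\tau_i+v):=\exp\frac1{v+\epsilon_i}\quad(0<v<p_i),\qquad\varphi_i:=0\ \text{ outside }J_i.\tag{2.7}$$

An interval is *occupied* if it contains one of $X_1,\dots,X_n$. Let $u_{i,n}$ be the distance from $\tau_i$ to the leftmost sample point in $J_i$, with $u_{i,n}=p_i$ if there is none. Let $\Omega_n$ be the event that every subinterval of $[0,1]$ of length $\ell_n:=8\log n/n$ is occupied.

**Lemma 2.3.** *(a) For all large $n$, $\mathbb P(\Omega_n)\ge1-n^{-2}$, and on $\Omega_n$ every occupied $J_i$ with $\epsilon_i\le1/n$ satisfies*

$$\varphi_i(\tau_i+v)\ge n^6\max_{k\le n}\varphi_i(X_k)\qquad\text{for }0<v\le u_{i,n}-n^{-3/2}.$$

*(b) If $|I|=\delta\le n$ and $0<y<\min_{i\in I}p_i$, then $\mathbb P(\sum_{i\in I}u_{i,n}>y)=\mathbb P(\mathrm{Bin}(n,y)<\delta)$.*

*Proof.* (a) Cut $[0,1]$ into $\lceil2/\ell_n\rceil\le n$ equal pieces. For large $n$ each is empty with probability at most $n^{-3}$, and $\Omega_n$ holds if none is. On $\Omega_n$ we have $u:=u_{i,n}\le\ell_n$, so for large $n$

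$$\frac1{v+\epsilon_i}-\frac1{u+\epsilon_i}\ge\frac{n^{-3/2}}{(\ell_n+1/n)^2}\ge6\log n.$$

(b) For $0<y_i<p_i$ we have $\mathbb P(u_{i,n}>y_i,\ i\in I)=(1-\sum_iy_i)^n$. The first $\delta$ spacings of the sample satisfy the same formula, so the two laws agree on $\prod_{i\in I}(0,p_i)$. Hence $\mathbb P(\sum_{i\in I}u_{i,n}\le y)$ is the probability that the $\delta$th order statistic is at most $y$. □

We can now prove the last assertion of Theorem 2.1. Take $Y=0$, $p_i=1/d$, $\epsilon_i=0$ and $E=\operatorname{span}(\varphi_1,\dots,\varphi_d)$. On $\Omega_n$, consider

$$f=\sum_{i\le d}\frac{\varphi_i}{n\max_k\varphi_i(X_k)}.$$

Then $nR_n(f)\le1/n$, while $f\ge n^5$ on a set of measure at least $\sum_iu_{i,n}-dn^{-3/2}$. By part (b), $n\sum_iu_{i,n}$ converges in law to a Gamma variable $\Gamma_d$. By Fatou's lemma, the lower limit of the left–hand side of (2.2) is at least $\mathbb Ee^{\theta\Gamma_d}=(1-\theta)^{-d}$. □

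## 3 Applications to least–squares regression

We begin with a nonasymptotic bound for independent data. We then return to the i.i.d. scheme (1.1) and to the questions of Section 1.1.

### 3.1 An error estimate without $\log n$ (Theorem 3.1)

**Theorem 3.1.** *Let $(X_k,Y_k)_{k\le n}$ be independent with $|Y_k|\le B$. Let $\mathcal F$ be any subset of a vector space of Borel functions of dimension $d$, and let $\widehat\Phi_n$ minimize $R_n$ over $\mathcal F$. For $\lambda>1$ put*

$$K_\lambda(t):=\frac{8\lambda^2}{\lambda-1}\,\frac{B^2}n\Big(d\log\frac{8\lambda}{\lambda-1}+t\Big).$$

*For every $t>0$, with probability at least $1-e^{-t}$,*

$$\mu_n|T_B\widehat\Phi_n-\mathbf\Phi|^2\le\lambda\inf_{f\in\mathcal F}R_n(f)+K_\lambda(t).\tag{3.1}$$

*Moreover, $\mathbb E\,\mu_n|T_B\widehat\Phi_n-\mathbf\Phi|^2\le\lambda\inf_{f\in\mathcal F}\mu_n|f-\mathbf\Phi|^2+K_\lambda(0)$.*

**Remark 3.2.** We have $K_2(0)\le89B^2d/n$. The corresponding term in [BG19, Remark 3.2], which covers general VC families, is $B^2(7429+V_{\mathcal F}(5967+1852\log n))/n$.

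If all the $\Phi_k$ equal one element of $\mathcal F$, the infimum in (3.1) is nonpositive and the error is $O(B^2(d+t)/n)$. Otherwise this infimum is random and may be heavy–tailed, so (3.1) does not conflict with the negative result of [MVZ21].

### 3.2 Proof of Theorem 3.1

By scaling, assume $B=1$. Hoeffding's lemma allows $\sigma=1$ in Theorem 2.1. Choose $\theta=\lambda^{-1/2}$ and $s=(1-\theta)/4$. Then $4s'\le1/2$, so

$$\psi(4s')\ge4s'(1-2s')\ge4s(1-2s)^2\ge4s\theta.$$

Since $|T_1f-\Phi_k|^2\le\min(|f-\Phi_k|^2,4)$, (1.3) gives $\psi(s'|f-\Phi_k|^2)\ge s\theta|T_1f-\Phi_k|^2$. We also have $s/s'\le2$, $1-\theta\ge(\lambda-1)/(2\lambda)$ and $2\sqrt2\,e<8$. Thus (2.1) implies

$$\mathbb E\exp\Big(\frac{sn}\lambda\sup_{f\in\mathcal F}\big\{\mu_n|T_1f-\mathbf\Phi|^2-\lambda R_n(f)\big\}\Big)\le\Big(\frac{8\lambda}{\lambda-1}\Big)^d.$$

As $\lambda/s\le8\lambda^2/(\lambda-1)$, Markov's inequality gives (3.1). The last assertion follows from Jensen's inequality, because $R_n(\widehat\Phi_n)\le R_n(f)$ for $f\in\mathcal F$, and $\mathbb ER_n(f)=\mu_n|f-\mathbf\Phi|^2$. □

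### 3.3 Consistency (Theorems 3.3 and 3.6)

We work in the following setting.

**S1.** *The data and the scheme are those of Section 1.1, and $\dim\operatorname{span}\mathcal F_n\le d_n$, where $(d_n)$ is a nondecreasing sequence of positive integers.*

The sequences $(d_n)$ and $(B_n)$ determine two constants in $[0,\infty]$, with $\inf\emptyset=\infty$:

$$\Lambda_w:=\limsup_n\frac{d_nB_n^2}n,\qquad\Lambda_s:=\inf\Big\{r>0:\sum_n\frac1n\,e^{-H(d_n,\,rn/B_n^2)}<\infty\Big\}.\tag{3.2}$$

We also put

$$\Psi(\alpha,\Lambda):=\inf_{c>0}\frac{(\sqrt{c\alpha}+\sqrt\Lambda)^2}{\psi(c)},\qquad\text{so that}\quad\Psi(\alpha,0)=\alpha,\quad\Psi(0,\Lambda)=\Lambda.$$

**Theorem 3.3** (Exact worst–case error)**.** *Let $(d_n)$ and $(B_n)$ be as in S1. Then $\Lambda_w\le\Lambda_s$, and the following holds.*

*(i) Every scheme satisfying S1 obeys*

$$\limsup_n\mathbb E\mathcal E_n\le\Psi(\alpha,\Lambda_w),\qquad\limsup_n\mathcal E_n\le\Psi(\alpha,\Lambda_s)\quad\text{a.s.}$$

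*In particular, the bounds are $\Lambda_w$ and $\Lambda_s$ when $\alpha=0$.*

*(ii) Let $X$ and $Y$ be independent and uniform on $\mathcal X=[0,1]$ and $[-1,1]$ respectively. There are increasing vector spaces $\mathcal F_n$ of dimension at most $d_n$ such that $\alpha=0$ and, for every choice of minimizers,*

$$\limsup_n\mathbb E\mathcal E_n=\Lambda_w,\qquad\limsup_n\mathcal E_n=\Lambda_s\quad\text{a.s.}\tag{3.3}$$

*If $d_n\to\infty$, these spaces can be chosen to consist of bounded functions, with $\bigcup_n\mathcal F_n$ containing all polynomials.*

**Corollary 3.4.** *Fix $(d_n)$ and $(B_n)$ as in S1.*

*(a) The bound $\limsup_n\mathcal E_n\le\alpha$ holds a.s. for every scheme satisfying S1 if and only if*

$$\frac{d_nB_n^2}n\to0\qquad\text{and}\qquad\sum_n\frac1n\,e^{-\varepsilon n/B_n^2}<\infty\ \text{ for every }\varepsilon>0.\tag{3.4}$$

*(b) The condition $B_n^2(d_n+\log\log n)/n\to0$ implies (3.4). The two are equivalent whenever $B_n^2\log\log n/n$ has a limit in $[0,\infty]$.*

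*(c) If $d_nB_n^2/n\to a<\infty$ and $B_n^2\log\log n/n\to b<\infty$, then $\Lambda_s$ is the unique $r\ge a$ such that*

$$r-a-a\log(r/a)=b,\tag{3.5}$$

*with the convention $r=b$ if $a=0$.*

*Proof.* By Theorem 3.3, the property in (a) is equivalent to $\Lambda_s=0$, which forces $\Lambda_w=0$. If $\Lambda_w=0$, then $H(d_n,rn/B_n^2)\sim rn/B_n^2$ for each $r>0$. This proves (a). Part (b) follows by comparison with the series $\sum_n1/(n\log^\gamma n)$.

For (c), homogeneity gives $H(d_n,rn/B_n^2)=(n/B_n^2)(H(a,r)+o(1))$. The series in (3.2) therefore converges if $H(a,r)>b$ and diverges if $H(a,r)<b$. Together with $\Lambda_s\ge a$, this identifies $\Lambda_s$. □

**Remark 3.5** (Examples and scope)**.** Let $B_n^2=n/\log\log n$ for large $n$, and let $\alpha=0$. If $d_n=o(\log\log n)$, every scheme converges in mean, yet the worst almost sure upper limit equals $1$. If $d_n\sim\log\log n$, the two worst–case values are $1$ and $3.146\ldots$

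Sharpness refers to the worst case over families; a particular family may behave better. We do not claim that $\Psi(\alpha,\Lambda)$ is optimal when both arguments are positive.

The logarithm disappears because of the linear structure. For general families it can only be reduced, as the next complement shows. Its proof uses known tools: the inequality of [BG19] for sufficiency, and sparse indicator families like those of [RST17] for necessity.

**Theorem 3.6** (General VC families)**.** *Let $(V_n)$ be a nondecreasing sequence of positive integers and let $B_n\uparrow\infty$. The bound $\limsup_n\mathcal E_n\le\alpha$ holds a.s. for every scheme of Section 1.1 with pointwise measurable families and $V_{\mathcal F_n}\le V_n$ if and only if*

$$\frac{V_nB_n^2\log B_n}n\to0.\tag{3.6}$$

### 3.4 Proof of Theorem 3.3 (i)

Let $E_n=\operatorname{span}\mathcal F_n$ and $\Delta_n=\widehat\Phi_n-\Phi$.

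▷ *Blocks, and the inequality $\Lambda_w\le\Lambda_s$.* Assume $\Lambda_s<\infty$, and fix $r>\Lambda_s$ and $\rho>1$. Put

$$m_j=\lceil\rho^j\rceil,\qquad d^{(j)}=d_{m_{j+1}},\qquad z_j=r\,m_{j+2}/B_{m_{j+1}}^2.$$

For $m_{j+1}\le n<m_{j+2}$, monotonicity gives $H(d_n,rn/B_n^2)\le H(d^{(j)},z_j)$. The sum of $1/n$ over this range tends to $\log\rho$. Hence

$$\sum_je^{-H(d^{(j)},z_j)}<\infty.\tag{3.7}$$

In particular $d^{(j)}<z_j$ for large $j$. Since the same holds with any $r'\in(\Lambda_s,r)$ in place of $r$,

$$\limsup_jd^{(j)}/z_j\le\Lambda_s/r.\tag{3.8}$$

For $m_j\le n<m_{j+1}$ and large $j$ we get $d_nB_n^2/n\le r\,m_{j+2}/m_j$. Thus $\Lambda_w\le r\rho^2$, and so $\Lambda_w\le\Lambda_s$.

From now on we may assume $\alpha<\infty$ and $\Lambda_w<\infty$. Then $d_n=o(n)$.

▷ *The empirical error.* Let $\Pi_n$ be the orthogonal projection of $\mathbb R^n$ onto $\{(f(X_k))_k:f\in E_n\}$. Put $\xi^{(n)}=(T_{B_n}Y_k-\Phi(X_k))_{k\le n}$ and $\pi_n=\|\Pi_n\xi^{(n)}\|_n$. We claim that $\pi_n\to0$ a.s. and in $L^2$.

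For $L>0$ let $\zeta_k=T_LY_k-\mathbb E[T_LY_k\mid X_k]$. Let $g$ be an independent standard Gaussian vector of $\mathbb R^n$. Hoeffding's lemma, applied conditionally on $g$ and the covariates, gives

$$\mathbb E\,e^{n\|\Pi_n\zeta\|_n^2/(4L^2)}=\mathbb E\,e^{\langle\Pi_ng,\zeta\rangle/(\sqrt2L)}\le\mathbb E\,e^{|\Pi_ng|^2/4}\le2^{d_n/2}.$$

Since $d_n=o(n)$, it follows that $\|\Pi_n\zeta\|_n\to0$ a.s. and in $L^2$. When $B_n\ge L$,

$$|\xi^{(n)}_k-\zeta_k|\le|Y_k-T_LY_k|+\mathbb E\big[|Y_k-T_LY_k|\mid X_k\big].$$

The right–hand sides are i.i.d., and their $L^2$ norm tends to $0$ as $L\to\infty$. The claim follows from the law of large numbers.

For $f\in\mathcal F_n$, (1.1) gives $\|\Delta_n\|_n^2\le\|f-\Phi\|_n^2+2\pi_n(\|\Delta_n\|_n+\|f-\Phi\|_n)$. Hence $\|\Delta_n\|_n\le\|f-\Phi\|_n+2\pi_n$. Apply this to each term of a sequence in $\bigcup_n\mathcal F_n$ along which $\|f-\Phi\|^2\to\alpha$. We obtain

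$$\limsup_n\|\Delta_n\|_n^2\le\alpha\ \text{ a.s.},\qquad\limsup_n\mathbb E\|\Delta_n\|_n^2\le\alpha.\tag{3.9}$$

▷ *Reduction to $T_{B_n}\Delta_n$.* The function $T_{B_n}\widehat\Phi_n-\Phi-T_{B_n}\Delta_n$ is bounded in absolute value by $2|\Phi|$. It vanishes where both $|\Phi|$ and $|\Delta_n|$ are at most $B_n/2$. Also, $\mathbb P_X(|\Delta_n|>B_n/2)\le4\|T_{B_n}\Delta_n\|^2/B_n^2$. For $L\le B_n/2$ this gives

$$\mathcal E_n^{1/2}\le(1+4L/B_n)\,\|T_{B_n}\Delta_n\|+2\|\Phi\mathbf 1_{|\Phi|>L}\|.$$

It therefore suffices to prove both bounds for $\|T_{B_n}\Delta_n\|^2$.

▷ *Conclusion in mean.* By (2.4) and (3.9),

$$\limsup_n\mathbb E\|T_{B_n}\Delta_n\|^2\le\frac1{\psi(c)}\Big(\frac{c\alpha}\theta+\frac{\Lambda_w}{1-\theta}\Big).$$

The infimum over $\theta$ and $c$ is $\Psi(\alpha,\Lambda_w)$.

▷ *Almost sure conclusion.* Assume $\Lambda_s<\infty$. Apply (2.3) with the sample size $m_j$, the space $E_{m_{j+1}}$, the level $B_{m_{j+1}}$ and $z=z_j$. By (3.7) and the Borel–Cantelli lemma, it holds a.s. for all large $j$. Truncated norms increase with the level, and sums of squares increase with the sample size. Hence, for $m_j\le n<m_{j+1}$,

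$$\psi(c)\,(m_j-d^{(j)})\,\|T_{B_n}\Delta_n\|^2\le\frac{cz_j}{z_j-d^{(j)}}\,m_{j+1}\|\Delta_n\|_n^2+r\,m_{j+2}.$$

By (3.8), (3.9) and $d^{(j)}=o(m_j)$, almost surely

$$\limsup_n\|T_{B_n}\Delta_n\|^2\le\frac{\rho^2}{\psi(c)}\Big(\frac{c\alpha r}{r-\Lambda_s}+r\Big).$$

The infimum over rational $\rho>1$, $r>\Lambda_s$ and $c>0$ is $\Psi(\alpha,\Lambda_s)$. □

### 3.5 Proof of Theorem 3.3 (ii)

Here $\Phi=0$ belongs to every vector space, so $\alpha=0$. By part (i), only the lower bounds in (3.3) need a proof. Throughout, $n$ is large, so that $T_{B_n}Y=Y$.

▷ *The spaces.* If $(d_n)$ is bounded, put $N_n=d_n$, $k_n=0$ and $I_n^0=\{1,\dots,d_n\}$. Otherwise put

$$N_n=d_n-\lfloor\sqrt{d_n}\rfloor,\qquad k_n=\big\lfloor\sqrt{\min(d_n,n)}\big\rfloor,\qquad I_n^0=\{i:\sqrt{d_n}<i\le N_n\}.$$

In both cases $|I_n^0|\sim d_n$. Let $\beta_n=\min(B_n,n)$, and let $I_n$ consist of the first $\delta_n:=\min(|I_n^0|,\lceil n/\beta_n\rceil)$ elements of $I_n^0$. Then $\delta_n=o(n)$ and

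$$\limsup_n\delta_n\beta_n^2/n=\Lambda_w.$$

Indeed, if $\Lambda_w<\infty$, then $\beta_n=B_n$ and $\delta_n=|I_n^0|$ for large $n$. If $\Lambda_w=\infty$, use $\delta_n\beta_n^2/n\ge\min(|I_n^0|B_n^2/n,\beta_n)$.

Choose $n_1<n_2<\cdots$ along which this upper limit is attained and $1\le\delta_{n_j}\le4^{-j}n_j$. For $i\ge1$ set

$$p_i=2^{-i-1}+\sum_{j\ge1}2^{-j-1}\frac{\mathbf 1_{\{i\in I_{n_j}\}}}{\delta_{n_j}},\qquad\epsilon_i=\inf\big(\{1\}\cup\{1/n:i\in I_n\}\big).$$

Since $\sum_ip_i=1$, there are disjoint intervals $J_i\subset[0,1]$ of these lengths. With $\varphi_i$ given by (2.7), define

$$\mathcal F_n:=\operatorname{span}(\varphi_1,\dots,\varphi_{N_n})+\{\text{polynomials of degree}<k_n\}.$$

These spaces increase and have dimension at most $d_n$. If $d_n\to\infty$, then $k_n\to\infty$. In that case each $i$ lies in finitely many $I_n$, so $\epsilon_i>0$ and $\varphi_i$ is bounded.

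▷ *The fit is large on the gaps.* Let $G_n=\sum_{i\in I_n}u_{i,n}\mathbf 1_{\{J_i\text{ occupied}\}}$. We claim that, outside an event of probability at most $2n^{-2}$, every minimizer satisfies

$$\mathcal E_n\ge\beta_n^2\big(G_n-2\delta_nn^{-3/2}\big).\tag{3.10}$$

On $\Omega_n$ the interval $J_1$, whose length is at least $1/4$, contains more than $k_n$ sample points. The function $\varphi_1$ and the monomials are analytic and linearly independent on $J_1$. Hence, almost surely, an element of $\mathcal F_n$ vanishing on the sample has zero polynomial part. It then vanishes on every occupied $J_i$.

Consequently, for $x$ in an occupied $J_i$ there is a vector $a(x)$ in the range of $\Pi_n$, depending only on $x$ and the covariates, such that

$$f(x)=\sum_ka_k(x)f(X_k)\qquad(f\in\mathcal F_n).$$

The fitted values are $\Pi_n(Y_k)_k$, so every minimizer satisfies $\widehat\Phi_n(x)=\sum_ka_k(x)Y_k$.

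Let $U$ be the union of the intervals $(\tau_i,\tau_i+u_{i,n}-n^{-3/2}]$ over the occupied $J_i$ with $i\in I_n$. For $x\in U\cap J_i$, the choice $f=\varphi_i$ and Lemma 2.3(a) give $\max_k|a_k(x)|\ge n^5$. The $Y_k$ are independent with density $1/2$, so

$$\mathbb P\big(|\widehat\Phi_n(x)|\le n\mid X_1,\dots,X_n\big)\le n^{-4}.$$

By Fubini's theorem and Markov's inequality, with conditional probability at least $1-n^{-2}$ the set $\{x\in U:|\widehat\Phi_n(x)|\le n\}$ has measure at most $n^{-2}$. On the rest of $U$ we have $|T_{B_n}\widehat\Phi_n|\ge\beta_n$. This proves (3.10). By the Borel–Cantelli lemma, $\Omega_n$ and (3.10) hold a.s. for all large $n$.

▷ *Reaching the level $\Lambda_w$.* The variable $nu_{i,n}\mathbf 1_{\{J_i\text{ occupied}\}}$ has the law of $Z\mathbf 1_{\{Z<np_i\}}$, where $Z=n\min_{k\le n}X_k$. We have $\mathbb EZ=n/(n+1)$ and $\mathbb EZ^2\le2$. Also $n_jp_i\ge2^{j-1}$ for $i\in I_{n_j}$. Thus, along $n=n_j$,

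$$\mathbb E[nG_n]\sim\delta_n,\qquad\mathbb E[(nG_n)^2]\le2\delta_n^2.$$

By the Cauchy–Schwarz inequality, the exceptional event in (3.10) contributes $o(\delta_n)$ to $\mathbb E[nG_n]$. Hence $\limsup_n\mathbb E\mathcal E_n\ge\Lambda_w$.

For $\eta\in(0,1)$, the Paley–Zygmund inequality gives $\mathbb P(n_jG_{n_j}\ge(1-\eta)\delta_{n_j})\ge\eta^2/2-o(1)$. These events therefore occur infinitely often with positive probability. Since $G_n$ is symmetric in $X_1,\dots,X_n$, the Hewitt–Savage law makes this probability one. With (3.10) we get $\limsup_n\mathcal E_n\ge\Lambda_w$ a.s.

This finishes the proof if $\Lambda_s=\Lambda_w$.

▷ *Selecting the critical times.* Suppose now that $\Lambda_w<r<r'<r''<\Lambda_s$. Then $\beta_n=B_n$ for large $n$, and $\delta_n\sim d_n$. Put $z_n=rn/B_n^2$ and fix $\kappa\in(\Lambda_w/r,1)$. For large $n$,

$$(r'/r'')\,d_n\le\delta_n\le d_n\le\kappa z_n.$$

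Since $\partial_zH(\delta_n,z)\ge1-\kappa$ for $z\ge z_n$, and $H$ is homogeneous, there is $c_1>0$ such that

$$H(\delta_n,z_n)+c_1z_n\le H(\delta_n,r'n/B_n^2)\le H(d_n,r''n/B_n^2).$$

By (1.4) and $e^y\ge ey$, this gives $Q(\delta_n,z_n)\ge c_1e^{-H(d_n,r''n/B_n^2)}$. As $r''<\Lambda_s$, we conclude that

$$\sum_n\frac1n\,Q(\delta_n,z_n)=\infty.\tag{3.11}$$

Fix an integer $R\ge2$ with $\kappa<1-1/R$. By (1.4), with $c_2=H(\kappa,1-1/R)>0$,

$$Q(\delta_n,z_n)\le Q\big(\delta_n,(1-1/R)z_n\big)\le e^{-c_2z_n}.\tag{3.12}$$

The terms of (3.11) with $z_n>\log n$ thus have a finite sum. Among the remaining $n$ in each block $[R^l,R^{l+1})$, select one that maximizes $Q(\delta_n,z_n)$. Keeping either the even or the odd blocks, we obtain times $\nu_j$ such that

$$\nu_{j+1}\ge R\nu_j,\qquad d_{\nu_j}\le z_{\nu_j}\le\log\nu_j,\qquad\sum_jQ_j=\infty,\quad\text{where }Q_j:=Q(\delta_{\nu_j},z_{\nu_j}).$$

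▷ *Reaching the level $r$.* For $n=\nu_j$ consider the event

$$C_j:=\Big\{\sum_{i\in I_n}u_{i,n}>z_n/n\Big\}.$$

For large $j$ and $i\in I_n$ we have $p_i\ge2^{-1-\log n}>\ell_n>z_n/n$. So Lemma 2.3(b) applies, and on $\Omega_n$ the sum defining $C_j$ equals $G_n$. Comparing binomial and Poisson weights term by term gives, uniformly in $n/2\le m\le n$,

$$\mathbb P\big(\mathrm{Bin}(m,z_n/n)<\delta_n\big)=\big(1+O(\log^2n/n)\big)\,Q(\delta_n,mz_n/n).$$

Discard finitely many $j$ so that this factor lies in $[1/2,2]$. Then $\mathbb P(C_j)\ge Q_j/2$, and $\sum_j\mathbb P(C_j)=\infty$.

Let $h<j$. Deleting the first $\nu_h$ sample points can only enlarge the $u_{i,\nu_j}$, and the remaining points are independent of $C_h$. Therefore

$$\mathbb P(C_h\cap C_j)\le2\,\mathbb P(C_h)\,Q\big(\delta_{\nu_j},(1-R^{h-j})z_{\nu_j}\big).$$

If $z_{\nu_j}\le R^{j-h}$, the last factor is at most $eQ_j$, by (1.4). Otherwise it is at most $\exp(-c_2R^{j-h})$, by (3.12). In both cases

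$$\mathbb P(C_h\cap C_j)\le4e\,\mathbb P(C_h)\mathbb P(C_j)+2\,\mathbb P(C_h)\exp(-c_2R^{j-h}).$$

When $\sum_j\mathbb P(C_j)=\infty$, the Kochen–Stone lemma [KS64] states that

$$\mathbb P(C_j\text{ infinitely often})\ge\limsup_N\frac{\big(\sum_{j\le N}\mathbb P(C_j)\big)^2}{\sum_{h,j\le N}\mathbb P(C_h\cap C_j)}.$$

The right–hand side is at least $1/(4e)$ here. By the Hewitt–Savage law, $C_j$ occurs infinitely often almost surely. At these times (3.10) gives $\mathcal E_{\nu_j}\ge r(1-2\nu_j^{-1/2})$ for large $j$. Letting $r\uparrow\Lambda_s$ completes the proof. □

### 3.6 Proof of Theorem 3.6

▷ *Sufficiency.* We use [BG19, Theorem 2.2, (2.3)] with the parameters $\alpha=1$ and $c=\gamma=\gamma'=2$ of that paper. For a pointwise measurable family $\mathcal H$ of functions with values in $[0,b]$, $\varepsilon\in(0,1)$ and $n\ge2b/\varepsilon^2$, it gives

$$\mathbb P\Big(\exists h\in\mathcal H:(1-\varepsilon)\mathbb Eh(X,Y)>\frac{1+\varepsilon}n\sum_{k\le n}h(X_k,Y_k)+\varepsilon\Big)\le4\,\mathbb E\mathcal N_1\Big(\frac\varepsilon{16},\mathcal H\Big)e^{-\varepsilon^2n/(49b)},$$

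where $\mathcal N_1$ is the empirical $L^1$ covering number. Take $h(x,y)=|T_{B_n}f(x)-T_{B_n}y|^2$ with $f\in\mathcal F_n$, and $b=4B_n^2$. This loss is $4B_n$–Lipschitz in $T_{B_n}f$. By [GKKW02, Lemma 9.2 and Theorem 9.4],

$$\mathcal N_1(\eta,T_B\mathcal F)\le3\Big(\frac{4eB}\eta\log\frac{6eB}\eta\Big)^{\max(V_{\mathcal F},2)}\qquad(0<\eta<B/2).$$

The logarithm of our covering number is thus at most $C_\varepsilon V_n\log B_n$, which is $o(n/B_n^2)$ by (3.6).

Condition (3.6) also implies $n/(B_n^2\log n)\to\infty$, as one sees by separating the cases $B_n\le n^{1/4}$ and $B_n>n^{1/4}$. The probabilities above are therefore summable. Truncating $\widehat\Phi_n$ does not increase the criterion (1.1), and $T_{B_n}Y\to Y$ both in $L^2$ and, almost surely, in empirical norm. Letting $\varepsilon\downarrow0$, we get for each square–integrable $f\in\bigcup_n\mathcal F_n$

$$\limsup_n\int|T_{B_n}\widehat\Phi_n(x)-y|^2\,d\mathbb P_{X,Y}\le\mathbb E|f(X)-Y|^2\quad\text{a.s.}$$

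Subtract $\mathbb E|\Phi(X)-Y|^2$ and let $\|f-\Phi\|^2$ approach $\alpha$.

▷ *Necessity: the families.* Suppose that $V_nB_n^2\log B_n\ge cn$ along a sequence $(n_j)_{j\ge1}$, with $0<c\le1$. Let $b_j$ be the smaller of $B_{n_j}$ and the root of $b^2\log b=cn_j$. Passing to a subsequence, assume $b_j\ge2^{4j+8}$. Put

$$v_j=\lfloor cn_j/(b_j^2\log b_j)\rfloor\in[1,V_{n_j}],\qquad w_j=(\log b_j)/n_j,$$

so that $c/2\le v_jb_j^2w_j\le1$.

Let $X$ be uniform on $[0,1]$ and $Y=0$. Take disjoint intervals $K_j\subset[0,1]$ of lengths $2^{-j-1}$, $j\ge0$. For $j\ge1$, mark $\lfloor2^{-j-1}/w_j\rfloor\ge2^{-j-2}v_jb_j^2$ disjoint cells of length $w_j$ in $K_j$. Let $\mathcal F_n$ consist of $\mathbf 1_{K_0}$ and, for each $j$ with $n_j\le n$, the functions

$$2\cdot4^{-j}\mathbf 1_{K_0}\qquad\text{and}\qquad4^{-j}\mathbf 1_{K_0}+b_j\mathbf 1_A,$$

where $A$ runs over the unions of exactly $v_j$ cells of $K_j$. The functions of the first kind ensure $\alpha=0$.

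We check that $V_{\mathcal F_n}\le V_n$. Consider a set of at least two points shattered by the subgraphs. At most one of them lies above $K_0$, so another lies above a cell of some $K_j$, at a height in $(0,b_j]$. Any subgraph containing that point is determined outside $K_j$. All the points must therefore lie above cells of $K_j$, and above distinct ones. There are at most $v_j\le V_n$ of them.

▷ *Necessity: the error.* At time $n_j$, each cell of $K_j$ is empty with probability $(1-w_j)^{n_j}\ge b_j^{-3/2}$. The number of empty cells has mean at least $2^{j+2}v_j$. Its variance is at most its mean, because the indicators are negatively correlated. By Chebyshev's inequality and the Borel–Cantelli lemma, almost surely at least $v_j$ cells are empty for all large $j$. The interval $K_0$ is also eventually occupied.

Every minimizer at time $n_j$ is then of the form $4^{-j}\mathbf 1_{K_0}+b_j\mathbf 1_A$, with $A$ free of sample points. Hence $\mathcal E_{n_j}\ge v_jb_j^2w_j\ge c/2$. □
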